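# PERFORMATIVE BAYESIAN GAMES WITH CORRELATED TYPES: A THRESHOLD FOR ALMOST SURE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a repeated performative Bayesian game, players alternate between updating their beliefs and playing a Bayesian equilibrium on the data induced by their last decisions. For independent types, the existing guarantee is almost sure convergence once strong monotonicity exceeds the sensitivity of the data. We ask whether this survives correlation between types. It does not. Play always converges in mean square, yet it can diverge with probability one, even with two players and arbitrarily small sensitivity.

We then locate the threshold. For $n$ players with strategic coupling $\rho$ and sensitivity $\varepsilon>0$, where $\rho+\varepsilon<1$, put $R=\rho\,n^{\arcsin(\rho+\varepsilon)/\pi}$. If $R<(1-\varepsilon)/3$, every game converges almost surely under every prior. If $R\ge5$, some game diverges almost surely. For fixed $\varepsilon$, the critical coupling is therefore $\Theta(n^{-\arcsin(\varepsilon)/\pi})$. Quadratic regularization needs a weight of order $\log n/\log\log n$ to restore the guarantee. Replacing each equilibrium computation by one gradient step restores it without regularization.

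## 1 INTRODUCTION

Deployed decisions often change the data on which they are later retrained (Perdomo et al., 2020). In a market, the data respond to all competitors at once (Narang et al., 2023). Anonymous (2026) added private information to this picture. In their *repeated performative Bayesian game*, each round is a Bayesian equilibrium on the data induced by the previous round, and players learn about one another's types from the observed decisions.

Their Theorem 3.7 states that beliefs and decisions converge almost surely if the game is $\alpha$-strongly monotone and the sensitivities satisfy $(\sum_i\hat\varepsilon_i^2)^{1/2}<\alpha$. The model takes the types to be independent, which excludes many natural markets.

**Example 1.1 (Correlated costs).** Each of $n$ oil producers holds a private forecast $\theta_i$ of a shared input cost. The forecasts are correlated, and each producer's expected loss depends on all of them. A producer's own forecast also changes what it thinks the others believe.

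Independence looks like a mere convenience, since beliefs are martingales under every prior and the contraction condition does not mention the prior. However, a Bayesian equilibrium is a profile of functions of the types, and the contraction holds only on average over types. This leaves room for large moves on events whose probabilities tend to zero but are not summable. We therefore ask:

*Does the realized play still converge when the types are correlated?*

Informally, the answer depends on two exponents. Learning in a performative environment can keep the public decisions moving by almost $t^{-1/p_*}$ in round $t$, where $p_*=\pi/\arccos(\rho+\varepsilon)$. Higher-order beliefs can turn a shock of size $\delta$ into a move of size one with probability about $\delta^{p_0}$, where $\rho n^{1/2-1/p_0}\approx1$. Large moves can recur forever when $p_0<p_*$.

### 1.1 Our Contributions

- **A guarantee for all priors.** Play converges almost surely whenever $R<(1-\varepsilon)/3$ (Theorem 3.6). The result covers nonlinear gradients, constraints and decisions of any finite dimension.
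- **Matching counterexamples.** Play can diverge almost surely whenever $\varepsilon>0$ and $R\ge5$. It can also do so with two players and arbitrarily small sensitivity (Theorem 3.10). For each $\varepsilon\in(0,1)$, this determines the critical coupling up to a constant factor (Corollary 3.11).
- **Algorithm design.** We find the regularization weight needed for almost sure convergence, including its leading constant (Proposition 4.1). We also show that gradient play converges almost surely for all priors throughout the range $\rho+\varepsilon<1$ (Theorem 4.2).

### 1.2 Related Work

**Performative Prediction.** Narang et al. (2023) and Zhong et al. (2026) prove convergence of multiplayer retraining under complete information. Farina & Perdomo (2026) remove the sensitivity condition, but for mixtures over the trajectory. The closest work is Anonymous (2026). To our knowledge, no earlier result decides whether realized play converges in their model with correlated types.

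**Bayesian Learning in Games.** Learning from myopic equilibrium play goes back to Jordan (1991), and Molavi et al. (2016) study it in quadratic coordination games. Wu et al. (2022) prove almost sure convergence of coupled belief and strategy updates when all players act on one common belief. Our formulation of equilibrium in $L^2$ follows Ui (2016). The information structures in Section 5 adapt the email game of Rubinstein (1989). See Weinstein & Yildiz (2007) on sensitivity to higher-order beliefs.

**Analytic Tools.** Equilibria under growing information resemble Galerkin solutions on nested spaces. For those, Feischl (2022), Gantumur (2026) and Feischl & Niederkofler (2026) bound sums of $N$ squared increments by $O(N^{1-\delta})$. Lemma C.1 is an auxiliary estimate of this kind, with the exponent that our threshold requires. Its proof uses a multiplier in the style of Zames & Falb (1968) and the coercivity of fractional derivatives (Ervin & Roop, 2006). Appendix D uses a splitting familiar from martingale variation inequalities (Pisier & Xu, 1988). Appendix F combines the embedding method of Assouad (1983) with the kernel of fractional Brownian motion.

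## 2 PROBLEM FORMALIZATION

### 2.1 Performative Bayesian Game

There are $n\ge2$ players. Player $i$ has a compact convex decision set $\mathcal X_i\subset\mathbb R^{d_i}$ and a type $\theta_i$ in a compact metric space. The profile $\theta$ has an **arbitrary** common prior. A deployed profile $X\in\mathcal X=\prod_i\mathcal X_i$ induces data distributions $\mathcal D_i(X)$. Player $i$'s loss $\ell_i$ may depend on all decisions and all types. At a candidate profile $Y=(y_1,\dots,y_n)$, define

$$F_i(Y,X,\theta)=\nabla_{y_i}\,\mathbb E_{Z\sim\mathcal D_i(X)}\,\ell_i(Z,Y,\theta),\qquad T_i(Y,X,\theta)=y_i-F_i(Y,X,\theta).$$

We assume these maps are continuous, and we call $T_i$ the *target* of player $i$.

### 2.2 Repeated Performative Bayesian Game

The initial profile $X_0$ is fixed. Let $\mathcal F_t$ be generated by the decisions and data samples from before round $t$, and let $\mathcal F_\infty=\bigvee_t\mathcal F_t$. The public belief $\mu_t$ is the conditional law of $\theta$ given $\mathcal F_t$.

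For $t\le\infty$, write $\mathbb E^i_t=\mathbb E[\,\cdot\mid\theta_i,\mathcal F_t]$. For random profiles $Y$ and $X$, define $\Phi_t(Y,X)$ by

$$\Phi_t(Y,X)_i=\operatorname{proj}_{\mathcal X_i}\mathbb E^i_t\,T_i(Y,X,\theta).$$

**Definition 2.1.** In round $t\ge1$, the players play the Bayesian equilibrium on the data induced by $X_{t-1}$:

$$X_t=\Phi_t(X_t,X_{t-1}).\tag{1}$$

Equation (1) collects the players' first-order conditions. It characterizes equilibrium because all expected losses below are convex in the player's own decision.

### 2.3 Performatively Stable Bayesian Equilibrium

Under any prior, $\mu_t(B)\to\mu_\infty(B)$ almost surely for each Borel set $B$, by Theorem A.1.

**Definition 2.2.** The pair $(\mu_\infty,X^{PS})$ is a *performatively stable Bayesian equilibrium* if $X^{PS}$ is $\mathcal F_\infty$-measurable and $X^{PS}=\Phi_\infty(X^{PS},X^{PS})$.

## 3 THEORETICAL RESULTS

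We write $|\cdot|$ for the Euclidean norm, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, and $\|V\|_{p|t}=\mathbb E[|V|^p\mid\mathcal F_t]^{1/p}$.

### 3.1 Coupling and Sensitivity Measures

**Definition 3.1.** A game with its prior belongs to $\mathcal C_n(\rho,\varepsilon)$ if, for all arguments,

$$|T(Y,X,\theta)-T(Y',X,\theta)|\le\rho|Y-Y'|,\qquad |T_i(Y,X,\theta)-T_i(Y,X',\theta)|\le\varepsilon_i|X-X'|,$$

where $\sum_i\varepsilon_i^2\le\varepsilon^2$. We call $\rho$ the *coupling* and $\varepsilon$ the *sensitivity*. Throughout, $r=\rho+\varepsilon<1$, and

$$p_*=\frac{\pi}{\arccos r},\qquad R=\rho\,n^{1/2-1/p_*}=\rho\,n^{\arcsin(r)/\pi}.$$

Such a game is $(1-\rho)$-strongly monotone for every $\theta$, so $r<1$ is the usual condition that monotonicity exceeds sensitivity.

Conversely, suppose $F$ is $\alpha$-strongly monotone and $L$-Lipschitz in $Y$, with sensitivity $\hat\varepsilon<\alpha$. Multiplying all losses by $c>0$ leaves the play unchanged and gives

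$$\rho=\sqrt{1-2c\alpha+c^2L^2},\qquad\varepsilon=c\hat\varepsilon.\tag{2}$$

For small $c$, this yields $r<1$.

**Lemma 3.2.** *For a game in $\mathcal C_n(\rho,\varepsilon)$, $p\ge2$ and $t\le\infty$,*

$$\|\Phi_t(Y,X)-\Phi_t(Y',X')\|_{p|t}\le\rho\,n^{1/2-1/p}\|Y-Y'\|_{p|t}+\varepsilon\|X-X'\|_{p|t}.$$

*The same inequality holds for $\|\cdot\|_p$.*

The case $p=2$ shows that (1) has a unique solution. It also gives the following routine consequence.

**Proposition 3.3.** *For every game in $\mathcal C_n(\rho,\varepsilon)$, there is a performatively stable Bayesian equilibrium with $\|X_t-X^{PS}\|_2\to0$.*

Appendix B proves both statements.

### 3.2 Theoretical Guarantees for Almost Sure Convergence

Fix a game in $\mathcal C_n(\rho,\varepsilon)$ and put $\Delta_t=X_t-X_{t-1}$. Let $S_t$ be the unique solution of $S_t=\Phi_t(S_t,S_t)$, which is the stable profile with information frozen at round $t$. Its public mean is $P_t=\mathbb E[S_t\mid\mathcal F_t]$.

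For $\lambda>0$, set $\tau_0=1$ and $\tau_{j+1}=\inf\{t>\tau_j:|P_t-P_{\tau_j}|>\lambda\}$. Let $M_\lambda$ be the number of $j\ge1$ with $\tau_j<\infty$.

**Lemma 3.4.** *The following hold.*

1. *For $p\ge2$, we have $\|X_{t-1}-P_t\|_p\le\|\Delta_t\|_p/(1-r)$.*
2. *For each $q>p_*$, there is a constant $C$ with $\mathbb EM_\lambda\le C\lambda^{-q}$ for all $0<\lambda\le1$. In particular, $P_t$ converges almost surely.*

The next lemma controls the direct effect of a belief update,

$$G_t=\Phi_t(X_{t-2},X_{t-2})-\Phi_{t-1}(X_{t-2},X_{t-2}).$$

**Lemma 3.5.** *For $p>p_*$ and $\eta>0$, there is a constant $C$ such that, for all $N$,*

$$\Big(\sum_{t=2}^N\|G_t\|_p^p\Big)^{1/p}\le\eta\Big(\sum_{t=1}^N\|\Delta_t\|_p^p\Big)^{1/p}+C.$$

**Theorem 3.6.** *Suppose $R<(1-\varepsilon)/3$. Then $X_t\to X^{PS}$ almost surely for every game in $\mathcal C_n(\rho,\varepsilon)$. Moreover, $\sum_t\mathbb E|\Delta_t|^p<\infty$ for every $p>p_*$.*

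Appendices C–E contain the proofs.

### 3.3 Sharpness of the Guarantee

The counterexamples have two ingredients. The first is a one-shot game in which small shocks occasionally cause large decisions.

**Definition 3.7.** Let $A$ be an $n\times n$ matrix with zero diagonal. We say that $A$ *amplifies with exponent $p_0$* if there is a constant $C$ with the following property. For every $\delta\in(0,1)$, some finite probability space carries signals $s_1,\dots,s_n$ and real functions $a_i,b_i$ of $s_i$ such that

$$a_i=b_i+\mathbb E[(Aa)_i\mid s_i],\tag{3}$$

$$|b_i|\le\delta,\qquad|a_i|\le C,\qquad\mathbb Ea=0,\qquad\mathbb P(|a|\ge1)\ge\delta^{p_0}/C.$$

The second ingredient is a rough path that equals the conditional expectation of a contracted image of itself.

**Lemma 3.8.** *Let $0<\sigma<1/2$ and $r'>\cos\pi\sigma$. There exist $d_0\in\mathbb N$, $h_0\in(0,1]$, a countable family $\xi$ of independent uniform signs with deterministic real release times, and $\mathbb R^{d_0}$-valued functions $x(u),w(u)$ with the following properties. Both functions are jointly continuous in $u\in[0,h_0]$ and $\xi$. For all $u,u',\xi$,*

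$$|x(u)-x(u')|\ge|u-u'|^\sigma,\qquad|w(u)-w(u')|\le r'|u-u'|^\sigma.$$

*Finally, $x(u)$ is the average of $w(u)$ over the signs released after time $u$.*

We say that play *diverges* if

$$\limsup_{t\to\infty}|X_t-X^{PS}|\ge1\quad\text{almost surely.}$$

By Proposition 3.3, a subsequence of $X_t$ tends to $X^{PS}$ almost surely. Divergent play therefore almost surely has no limit.

**Lemma 3.9.** *Let $\varepsilon>0$, and let $A$ amplify with an exponent $p_0$ satisfying $2<p_0<\pi/\arccos(\rho+\varepsilon)$.*

1. *If $n\ge3$ and $\|A\|\le\rho$, play diverges in some game in $\mathcal C_n(\rho,\varepsilon)$.*
2. *If $n=2$, $\rho=0$ and $A^T=-A$, play diverges in some $1$-strongly monotone game with Lipschitz gradients and sensitivity $\varepsilon$.*

These lemmas are proved in Appendices F and G. Section 5 supplies the matrices and thereby proves the next theorem.

**Theorem 3.10.** *Let $0<\varepsilon<1$.*

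1. *If $R\ge5$, play diverges in some game in $\mathcal C_n(\rho,\varepsilon)$.*
2. *Play diverges in some two-player, $1$-strongly monotone game with Lipschitz gradients and sensitivity $\varepsilon$.*

These games have continuous losses, compact type spaces and compact finite-dimensional decision sets. Their monotonicity and sensitivity bounds hold for each $\theta$, and also after each player averages under any belief. So independence cannot be dropped from Theorem 3.7 of Anonymous (2026).

Let $\rho_n(\varepsilon)$ be the supremum of those $\rho<1-\varepsilon$ for which all games in $\mathcal C_n(\rho,\varepsilon)$ converge almost surely.

**Corollary 3.11.** *For fixed $\varepsilon\in(0,1)$ and $n\to\infty$,*

$$\frac{1-\varepsilon}{3}-o(1)\ \le\ \rho_n(\varepsilon)\,n^{\arcsin(\varepsilon)/\pi}\ \le\ 5.$$

*In contrast, $\rho_n(0)\ge(\pi-o(1))\log\log n/\log n$.*

Thus any fixed amount of performativity makes the safe coupling decay polynomially in $n$. See Appendix H for the proof.

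## 4 ALGORITHM DESIGN

Anonymous (2026) stabilize play by adding $\frac\gamma2|y_i|^2$ to each loss. Their weight $\gamma$ is set from the monotonicity and the total sensitivity, with no further dependence on $n$. With correlated types, the weight has to grow with $n$.

**Proposition 4.1.** *Fix $\rho,\varepsilon>0$. Let $\gamma_n$ be the infimum of those $\gamma\ge0$ for which every game in $\mathcal C_n(\rho,\varepsilon)$ converges almost surely after regularization. Then*

$$\gamma_n=(1+o(1))\,\frac{\rho+\varepsilon}{\pi}\cdot\frac{\log n}{\log\log n}.$$

The proof is in Appendix H.

There is a cheaper remedy. The large moves arise when players anticipate one another's *current* decisions, so we let them respond to the last public profile. This is the belief-based gradient play of Wu et al. (2022), run with private beliefs.

> **Algorithm 1** (player $i$, round $t$)
> 1. Observe $X_{t-1}$ and the distribution $\mathcal D_i(X_{t-1})$.
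> 2. Condition the prior on $\theta_i$ and the public history.
> 3. Play $X_{t,i}=\operatorname{proj}_{\mathcal X_i}\big(X_{t-1,i}-\mathbb E^i_tF_i(X_{t-1},X_{t-1},\theta)\big)$.

**Theorem 4.2.** *For every $n$ and every game in $\mathcal C_n(\rho,\varepsilon)$, Algorithm 1 converges almost surely to a performatively stable Bayesian equilibrium of the unregularized game.*

Here the limiting belief is the one generated by the algorithm's own play. By (2), the theorem covers every strongly monotone game with Lipschitz gradients and $\hat\varepsilon<\alpha$, using a small constant step size. Appendix I gives the proof.

## 5 EXPLICIT CONSTRUCTIONS

In both constructions, a player who is not assigned a signal sees a blank and plays $0$. Flipping the sign $s$ preserves probabilities and blanks, and it negates all decisions. Hence $\mathbb Ea=0$, and (3) holds at a blank with $b_i=0$.

### 5.1 Many Weakly Coupled Players

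**Game Abstraction.** Suppose $R\ge5$, which forces $n>25$. Let $m$ be the largest power of two with $3m\le n$, so that $m>n/6$. Let $H$ be an $m\times m$ Hadamard matrix.

Form three groups of $m$ players, indexed modulo $3$. Player $k$ of group $j+1$ responds to player $l$ of group $j$ with coefficient $\rho H_{kl}/\sqrt m$. All other entries of $A$ vanish, so $\|A\|=\rho$.

Put $g=\rho\sqrt m/2$. Since $\rho m^{1/2-1/p_*}>5/\sqrt6>2$, we have $m^{1/p_*}<g<\sqrt m$. Thus $p_0=\log m/\log g$ lies in $(2,p_*)$.

Given $\delta$, let $J$ be the least integer with $g^J\delta\ge1$. The states are triples $(j,k,s)$ with $0\le j<J$, $1\le k\le m$ and $s=\pm1$. Their probabilities are proportional to $m^{-j}$. In state $(j,k,s)$:

- every player $l$ of group $j$ is a *sender* and sees $(j,sH_{kl})$;
- player $k$ of group $j+1$ is the *receiver* and sees $(j+1,s)$.

At signal $(j,s')$, a player chooses $s'g^j\delta$ if $j<J$, and $2s'g^J\delta$ if $j=J$. The shock $b_i$ is $s'\delta$ at signal $(0,s')$ and zero otherwise.

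**Result Analysis.** A sender has $(Aa)_i=0$, because the preceding group sees blanks. A receiver with signal $(j,s')$ has

$$(Aa)_i=\rho\sqrt m\,s'g^{j-1}\delta=2s'g^j\delta.$$

For $0<j<J$, this signal occurs in one receiving state of weight $m^{1-j}$ and in $m$ sending states of weight $m^{-j}$. The two roles are therefore equally likely, and (3) holds. At $j=0$ the player is surely a sender, and at $j=J$ surely a receiver, so (3) holds there too.

All decisions are at most $2g$ in absolute value, and

$$\mathbb P(|a|\ge1)\ge\tfrac12m^{1-J}\ge\tfrac12\delta^{p_0}.$$

So $A$ amplifies with exponent $p_0$, and Lemma 3.9 gives Theorem 3.10(1). ∎

### 5.2 Two Strongly Coupled Players

**Game Abstraction.** Choose $g\in(1,2)$ so close to $2$ that $p_0=\log4/\log g<\pi/\arccos\varepsilon$. Put $k=5g/(4-g^2)$, which exceeds $g$, and set $A_{12}=-A_{21}=k$.

Given $\delta$, let $h=\delta/(1+kg)$, and let $J$ be the least integer with $g^Jh\ge1$. Signals $(j,s)$ go to player 1 when $j$ is even and to player 2 when $j$ is odd. For $s=\pm1$, the states are:

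- $(j,s)$ with $0\le j<J$, of weight $4^{-j}$, in which signals $(j,s)$ and $(j+1,s)$ are sent;
- $(J,s)$, of weight $4^{1-J}(k/g-1)$, in which only signal $(J,s)$ is sent.

Define $\iota_0=1$ and $\iota_j=(-1)^j\iota_{j-1}$. The decision at signal $(j,s)$ is $s\iota_jg^jh$. The shock is $s\delta$ at signal $(0,s)$ and zero otherwise.

**Result Analysis.** At a signal with $0<j<J$, the opponent is at level $j-1$ with probability $4/5$ and at level $j+1$ otherwise. Hence

$$\mathbb E[(Aa)_i\mid s_i]=s\iota_jg^{j-1}h\cdot\frac{k(4-g^2)}5=s\iota_jg^jh.$$

At level $J$, the opponent is at level $J-1$ with probability $g/k$ and sees a blank otherwise. This gives $s\iota_Jg^Jh$. At level $0$, the right side of (3) is $s\delta-kgsh=sh$.

Decisions are bounded by $g$, and $\mathbb P(|a|\ge1)\ge c\,4^{-J}\ge c'\delta^{p_0}$, with positive constants depending only on $g$. Lemma 3.9 gives Theorem 3.10(2). ∎

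## 6 CONCLUSION

With correlated types, the usual contraction condition ensures convergence in mean square but not along the realized path. Almost sure convergence for all priors is governed by $\rho\,n^{\arcsin(\rho+\varepsilon)/\pi}$. The failure disappears when players respond to the last public decisions. Appendix J lists what remains open.

# APPENDIX

## A AUXILIARY THEOREMS

We use four classical results.

**Theorem A.1 (Lévy).** If $\mathcal G_t\uparrow\mathcal G_\infty$ and $V$ is bounded, then $\mathbb E[V\mid\mathcal G_t]\to\mathbb E[V\mid\mathcal G_\infty]$ almost surely and in $L^2$.

**Theorem A.2 (Borel–Cantelli).** If independent events have probabilities with infinite sum, then almost surely infinitely many of them occur.

**Theorem A.3 (Kirszbraun).** A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space.

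**Theorem A.4 (Borel sections).** A continuous surjection between compact metric spaces has a Borel right inverse.

## B PROOFS OF LEMMA 3.2 AND PROPOSITION 3.3

*Proof of Lemma 3.2.* Projections are nonexpansive, so we may omit them. Let $V=T(Y,X,\theta)-T(Y',X,\theta)$. Jensen's inequality gives

$$\Big(\sum_i|\mathbb E^i_tV_i|^2\Big)^{p/2}\le n^{p/2-1}\sum_i\mathbb E^i_t|V_i|^p$$

and

$$\Big(\sum_i\varepsilon_i^2\big(\mathbb E^i_t|X-X'|\big)^2\Big)^{p/2}\le\varepsilon^{p-2}\sum_i\varepsilon_i^2\,\mathbb E^i_t|X-X'|^p.$$

Take expectations, either given $\mathcal F_t$ or unconditionally. Then use $\sum_i|V_i|^p\le|V|^p\le\rho^p|Y-Y'|^p$ and the triangle inequality. ∎

*Proof of Proposition 3.3.* The map $X\mapsto\Phi_\infty(X,X)$ is an $r$-contraction in $L^2$. Let $X^{PS}$ be its fixed point. By Lemma 3.2,

$$(1-\rho)\|X_t-X^{PS}\|_2\le\varepsilon\|X_{t-1}-X^{PS}\|_2+\|(\Phi_t-\Phi_\infty)(X^{PS},X^{PS})\|_2.$$

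The last term tends to zero by Theorem A.1, and $\varepsilon<1-\rho$. Hence $X_t\to X^{PS}$ in $L^2$. Every $X_t$ is $\mathcal F_\infty$-measurable, so the limit is too. ∎

## C PROOF OF LEMMA 3.4

**Lemma C.1.** *Let $0<\nu<1$ and $0\le\bar r<\cos(\pi\nu/2)$. Let $x_0,\dots,x_N$ and $y_0,\dots,y_N$ have norm at most $D$ in a real Hilbert space. Suppose that, for all $s\le t$,*

$$\|y_t-y_s\|\le\bar r\|x_t-x_s\|,\qquad\langle x_t-y_t,\,x_t-x_s\rangle\le0.\tag{4}$$

*Then $\sum_{t=1}^N\|x_t-x_{t-1}\|^2\le C_{\nu,\bar r}D^2N^{1-\nu}$.*

*Proof.* Put $\tilde x_t=x_t-x_0$ and $\tilde y_t=y_t-y_0$ for $0\le t\le N$, and extend both by zero to $\mathbb Z$. The first inequality in (4) holds for these sequences at all pairs of integers, because the added terms repeat the term at $t=0$.

Write $(1-z)^\nu=1-\sum_{k\ge1}c_kz^k$. Then $c_k>0$, $\sum_kc_k=1$ and $\sum_{k>j}c_k=O((1+j)^{-\nu})$. Define the fractional difference

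$$\partial\tilde x_t=\sum_{k\ge1}c_k(\tilde x_t-\tilde x_{t-k}).$$

By (4), $\langle x_t-y_t,\partial\tilde x_t\rangle\le0$ for $1\le t\le N$. Also, $\sum_{t=1}^N\partial\tilde x_t=\sum_{s=1}^N\tilde x_s\sum_{k>N-s}c_k$. Therefore

$$\sum_{t\in\mathbb Z}\langle\tilde x_t-\tilde y_t,\partial\tilde x_t\rangle\le-\Big\langle x_0-y_0,\sum_{t=1}^N\partial\tilde x_t\Big\rangle\le CD^2N^{1-\nu}.\tag{5}$$

For a finitely supported sequence $v$, let $\hat v(\omega)=\sum_tv_te^{it\omega}$ and

$$\mathcal E(v)=\frac1{2\pi}\int_0^{2\pi}|1-e^{i\omega}|^\nu\,\|\hat v(\omega)\|^2\,d\omega.$$

By the binomial series, $|1-e^{i\omega}|^\nu=2^{\nu/2}(1-\cos\omega)^{\nu/2}$ is a nonnegative combination of the functions $1-\cos^j\omega$. Each of these is a convex combination of the functions $1-\cos k\omega$. Parseval's identity then gives

$$\mathcal E(v)=\sum_{k\ge1}w_k\sum_t\|v_t-v_{t-k}\|^2\quad\text{for some }w_k\ge0.$$

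It follows that $\mathcal E(\tilde y)\le\bar r^2\mathcal E(\tilde x)$.

The multiplier of $\partial$ is $(1-e^{i\omega})^\nu$, whose argument lies in $[-\pi\nu/2,\pi\nu/2]$. By Parseval and Cauchy–Schwarz, the left side of (5) is at least

$$\cos(\pi\nu/2)\,\mathcal E(\tilde x)-\sqrt{\mathcal E(\tilde x)\mathcal E(\tilde y)}\ \ge\ \big(\cos(\pi\nu/2)-\bar r\big)\mathcal E(\tilde x).$$

Finally, $|1-e^{i\omega}|^2\le4|1-e^{i\omega}|^\nu$, so $\sum_t\|\tilde x_t-\tilde x_{t-1}\|^2\le4\mathcal E(\tilde x)$. ∎

*Proof of Lemma 3.4(1).* Lemma 3.2 gives

$$\|X_t-S_t\|_{2|t}\le r\|X_t-S_t\|_{2|t}+\varepsilon\|\Delta_t\|_{2|t}.$$

Since $X_{t-1}$ is $\mathcal F_t$-measurable,

$$|X_{t-1}-P_t|\le\|X_{t-1}-S_t\|_{2|t}\le\Big(1+\frac\varepsilon{1-r}\Big)\|\Delta_t\|_{2|t}\le\frac{\|\Delta_t\|_{p|t}}{1-r}.$$

Now take $L^p$ norms. ∎

*Proof of Lemma 3.4(2).* Put $\nu=2/q$, so that $r<\cos(\pi\nu/2)$. Choose $\eta>0$ with $\bar r=\sqrt{r^2+\eta^2}<\cos(\pi\nu/2)$.

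Let $\pi_0\le\dots\le\pi_N$ be bounded $(\mathcal F_t)$-stopping times, and let $B\in\mathcal F_{\pi_0}$ have positive probability. In $L^2(\mathbb P(\cdot\mid B))$, set

$$x_j=(S_{\pi_j},\ \eta P_{\pi_j}),\qquad y_j=\big(T(S_{\pi_j},S_{\pi_j},\theta),\ \eta S_{\pi_j}\big).$$

These vectors are uniformly bounded and satisfy the first inequality in (4).

For the second inequality, fix $k\le j$ and restrict to the event $B\cap\{\pi_j=t\}\in\mathcal F_t$. On this event, player $i$ knows the $i$th block of $S_{\pi_j}-S_{\pi_k}$ in round $t$. We may therefore replace $T_i$ by $\mathbb E^i_tT_i$ in the expected inner product. The resulting term is nonpositive because $S_{t,i}$ is the projection of $\mathbb E^i_tT_i$ onto $\mathcal X_i$. The last block contributes zero, because $P_{\pi_j}-P_{\pi_k}$ is $\mathcal F_t$-measurable on this event and $\mathbb E[P_t-S_t\mid\mathcal F_t]=0$.

Lemma C.1 now gives

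$$\mathbb E\Big[\mathbf 1_B\sum_{j=1}^N|P_{\pi_j}-P_{\pi_{j-1}}|^2\Big]\le CN^{1-\nu}\,\mathbb P(B).$$

Take $\pi_j=\min(\tau_{lN+j},t_{\max})$ and $B=\{\tau_{lN}\le t_{\max}\}$, and let $t_{\max}\to\infty$. This yields

$$\mathbb P\big(M_\lambda\ge(l+1)N\big)\le C\lambda^{-2}N^{-\nu}\,\mathbb P(M_\lambda\ge lN).$$

For $N=\lceil(2C\lambda^{-2})^{1/\nu}\rceil$, the factor is at most $1/2$. Hence $\mathbb EM_\lambda\le2N=O(\lambda^{-q})$. Almost surely $M_{1/k}$ is finite for every $k$, so $(P_t)$ is Cauchy. ∎

## D PROOF OF LEMMA 3.5

Fix $q\in(p_*,p)$ and a player $i$, and write $\Gamma_t=\mathbb E^i_t-\mathbb E^i_{t-1}$. Note that $q>2$. Let $D$ bound $|T|$.

**Step 1: step processes.** Let $(V_t)$ be any process, not necessarily adapted, that is bounded by $h$ and changes value a random number $M$ of times. Orthogonality and regrouping give

$$\begin{aligned}\sum_{t=2}^N\|\Gamma_tV_t\|_2^2&=\sum_{t=2}^N\big(\|\mathbb E^i_tV_t\|_2^2-\|\mathbb E^i_{t-1}V_t\|_2^2\big)\\&\le h^2+\sum_{t=2}^{N-1}\big(\|\mathbb E^i_tV_t\|_2^2-\|\mathbb E^i_tV_{t+1}\|_2^2\big)\\&\le h^2+2h\,\mathbb E\sum_t|V_t-V_{t+1}|\ \le\ h^2(1+4\,\mathbb EM).\end{aligned}\tag{6}$$

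**Step 2: functions of the public path.** Let $f(z,\theta)$ be bounded by $D$ and $1$-Lipschitz in $z$. We claim that, uniformly in $f$,

$$\mathbb E\,\#\{t\ge2:|\Gamma_tf(P_{t-1},\theta)|>\lambda\}\le C\lambda^{-q}\qquad(0<\lambda\le2D).\tag{7}$$

Let $P^k$ equal $P_{\tau_j}$ on $[\tau_j,\tau_{j+1})$, using the stopping times at scale $2^{-k}$. Then $|P^k_t-P_t|\le2^{-k}$. Define

$$V^0_t=f(P^0_{t-1},\theta),\qquad V^k_t=f(P^k_{t-1},\theta)-f(P^{k-1}_{t-1},\theta)\quad(k\ge1).$$

The process $V^k$ is bounded by $C2^{-k}$. By Lemma 3.4, it changes at most $C2^{kq}$ times in expectation. So (6) gives $\sum_t\|\Gamma_tV^k_t\|_2^2\le C2^{k(q-2)}$.

Let $K\ge0$ be least with $2^{-K}\le\lambda/4$. Summing over $k\le K$ by Minkowski's inequality gives

$$\sum_t\|\Gamma_tf(P^K_{t-1},\theta)\|_2^2\le C\lambda^{2-q}.$$

Replacing $P$ by $P^K$ changes $\Gamma_tf$ by at most $\lambda/2$. Chebyshev's inequality now proves (7).

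**Step 3: the actual play.** Take $f(z,\theta)=T_i(\operatorname{proj}_{\mathcal X}z,\operatorname{proj}_{\mathcal X}z,\theta)$, and set

$$g_t=\Gamma_tf(X_{t-2},\theta),\qquad e_t=X_{t-2}-P_{t-1}.$$

Then $|G_{t,i}|\le|g_t|\le2D$, and $e_t$ is $\mathcal F_{t-1}$-measurable. Fix $\eta'>0$, and call round $t$ *exceptional* if $|g_t|>\eta'|e_t|$.

In an exceptional round with $\lambda<|g_t|\le2\lambda$, the vector $e_t$ lies in the ball of radius $2\lambda/\eta'$. This ball has a $\lambda/4$-net whose size depends only on $\eta'$ and the dimension of $\mathcal X$. For a net point $v$, the event $\{|e_t-v|\le\lambda/4\}$ lies in $\mathcal F_{t-1}$, and on that event

$$|g_t-\Gamma_tf(P_{t-1}+v,\theta)|\le\lambda/2.$$

Apply (7) to each translate $f(\cdot+v,\theta)$. The expected number of exceptional rounds with $\lambda<|g_t|\le2\lambda$ is then at most $C\lambda^{-q}$.

Since $p>q$, summing over dyadic $\lambda\le2D$ gives $\mathbb E\sum_{t\text{ exceptional}}|g_t|^p<\infty$. Hence

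$$\Big(\sum_{t=2}^N\|G_{t,i}\|_p^p\Big)^{1/p}\le\eta'\Big(\sum_{t=2}^N\|e_t\|_p^p\Big)^{1/p}+C.$$

Sum over $i$, apply Lemma 3.4(1), and take $\eta'=\eta(1-r)/n$. ∎

## E PROOF OF THEOREM 3.6

Let $p>p_*$ be close enough to $p_*$ that $R_p=\rho n^{1/2-1/p}$ satisfies $3R_p+\varepsilon<1$. For $t\ge2$, equation (1) gives

$$\begin{aligned}\Delta_t={}&\big[\Phi_t(X_t,X_{t-1})-\Phi_t(X_{t-2},X_{t-2})\big]+G_t\\&+\big[\Phi_{t-1}(X_{t-2},X_{t-2})-\Phi_{t-1}(X_{t-1},X_{t-2})\big].\end{aligned}$$

By Lemma 3.2,

$$\|\Delta_t\|_p\le R_p\|\Delta_t\|_p+(2R_p+\varepsilon)\|\Delta_{t-1}\|_p+\|G_t\|_p.$$

Put $\Sigma_N=(\sum_{t\le N}\|\Delta_t\|_p^p)^{1/p}$, which is finite. Lemma 3.5 gives

$$\Sigma_N\le(3R_p+\varepsilon+\eta)\Sigma_N+C.$$

For small $\eta$, this bounds $\Sigma_N$ uniformly in $N$. Because $\mathcal X$ is bounded, summability follows for every larger exponent as well.

By Lemma 3.4(1), $\mathbb E\sum_t|X_{t-1}-P_t|^p<\infty$, so $X_{t-1}-P_t\to0$ almost surely. By Lemma 3.4(2), $P_t$ converges almost surely. Hence $X_t$ does too, and Proposition 3.3 identifies the limit. ∎

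## F PROOF OF LEMMA 3.8

**Step 1: two kernels.** For real $f\in C_c^\infty(\mathbb R)$, let $\hat f(\omega)=\int f(v)e^{-i\omega v}dv$. By Plancherel's theorem, there is $c_\sigma>0$ such that

$$Q(f):=\int_0^\infty\!\!\int_{\mathbb R}\frac{|f(v+s)-f(v)|^2}{s^{2\sigma}}\,dv\,\frac{ds}s=c_\sigma\int_0^\infty\big|\omega^{\sigma+1/2}\hat f(\omega)\big|^2\,\frac{d\omega}\omega.$$

Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,\infty)$. For $\Lambda>1$, put

$$\phi(v)=\int_1^\Lambda\lambda^{\sigma-3/2}\chi(v/\lambda)\,d\lambda,\qquad\psi(v)=\phi(v)+\sin(\pi\sigma)\,\phi(-v).$$

Both functions are smooth and compactly supported, and $\phi=\psi\mathbf 1_{[0,\infty)}$.

Let $\mathcal J(\omega)=\int_0^\omega s^{\sigma-1/2}\hat\chi(s)\,ds$. The gamma integral gives

$$I:=\mathcal J(\infty)=\Gamma(\sigma+\tfrac12)\,e^{-i\pi(\sigma+1/2)/2}\int_0^\infty\chi(v)v^{-\sigma-1/2}\,dv\ne0.$$

Moreover, $\mathcal J-I\mathbf 1_{[1,\infty)}$ lies in $L^2(d\omega/\omega)$. Therefore

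$$\omega^{\sigma+1/2}\hat\phi(\omega)=\mathcal J(\Lambda\omega)-\mathcal J(\omega)$$

differs from $I\mathbf 1_{[1/\Lambda,1)}$ by a function whose $L^2(d\omega/\omega)$ norm is bounded in $\Lambda$. Since $\hat\psi=\hat\phi+\sin(\pi\sigma)\overline{\hat\phi}$, letting $\Lambda\to\infty$ gives

$$\frac{Q(\psi)}{Q(\phi)}\longrightarrow\big|1+\sin(\pi\sigma)e^{i\pi(\sigma+1/2)}\big|^2=\cos^2\pi\sigma.$$

We can thus fix $\Lambda$ and $\kappa>0$ such that

$$\sqrt{Q(\psi)}+3\kappa\le r'\big(\sqrt{Q(\phi)}-3\kappa\big).\tag{8}$$

**Step 2: discretization.** Let $K$ be a positive integer. For $f\in\{\phi,\psi\}$, $j\ge0$ and $l\in\mathbb Z$, define

$$\lambda_j=e^{-j/K},\qquad f_{jl}(u)=K^{-1}\lambda_j^\sigma\,f(u/\lambda_j-l/K).$$

Given $u$ and $h>0$, put $s_j=h/\lambda_j$ and $d_{jl}=h^{-\sigma}\big(f_{jl}(u+h)-f_{jl}(u)\big)$. For each $j$, at most $CK$ of the $d_{jl}$ are nonzero, and

$$|d_{jl}|\le CK^{-1}\min(s_j^{-\sigma},s_j^{1-\sigma}).\tag{9}$$

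Here $C$ depends only on the kernels.

The sum $\sum_{j,l}d_{jl}^2$ is a Riemann sum for the part $s\ge h$ of $Q(f)$, with mesh $1/K$ in the variables $(\log s,v)$. By (9), the terms with $s_j\notin[1/B,B]$ contribute $O(B^{-2\sigma})$, uniformly in $K$. On the remaining compact region, the integrand is uniformly continuous. Choosing $B$ large and then $K$ large, we obtain

$$\Big|\Big(\sum_{j,l}d_{jl}^2\Big)^{1/2}-\sqrt{Q(f)}\Big|\le\kappa\qquad\text{for all }u\text{ and }0<h\le h_0:=1/B.$$

**Step 3: finitely many coordinates.** With $K$ fixed, (9) gives a number $B'$ such that the terms with $s_j\notin[1/B',B']$ satisfy $\sum|d_{jl}|\le\kappa$.

Among the other nonzero terms, $j$ lies in an interval of length $2K\log B'$. For each such $j$, the index $l$ lies in an interval of length $K(B'+C)$. Choose an integer $N$ exceeding both lengths. These terms then have distinct residues $(j,l)\bmod N$.

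Take $d_0=N^2$, index an orthonormal basis by the residues, and set

$$W_f(u)=\sum_{j,l}\xi_{jl}\,f_{jl}(u)\,e_{(j,l)\bmod N}.$$

The series converges uniformly in $u\in[0,h_0]$ and $\xi$. In an increment of $W_f$, the retained terms are orthogonal. Dropping the other terms changes both the normalized increment and the $\ell^2$ norm of $(d_{jl})$ by at most $\kappa$. So, for all signs,

$$\big|\,h^{-\sigma}|W_f(u+h)-W_f(u)|-\sqrt{Q(f)}\,\big|\le3\kappa.$$

Let $x=cW_\phi$ and $w=cW_\psi$, where $c=(\sqrt{Q(\phi)}-3\kappa)^{-1}$. The two increment bounds follow from (8).

Release $\xi_{jl}$ at time $l\lambda_j/K$. Averaging over the unreleased signs deletes their terms. Because $\phi=\psi\mathbf 1_{[0,\infty)}$, this turns $w(u)$ into $x(u)$. ∎

## G PROOF OF LEMMA 3.9

In the game below, player 1 gradually reveals the signs $\xi$, and this moves the data along the rough path. Each new data point switches on an independent copy of the amplifier.

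**Parameters.** Choose $\varepsilon'\in(0,\varepsilon)$ and $\sigma\in(0,1/p_0)$ with $r':=\rho+\varepsilon'>\cos\pi\sigma$. Choose $\zeta>0$ with $\sigma(1+\zeta)p_0\le1$. Choose $\eta\in(0,1)$ with $\varepsilon'^2+(n+1)\eta^2\le\varepsilon^2$. Apply Lemma 3.8 and put

$$u_t=h_0\big(1-(1+t)^{-\zeta}\big),\qquad x_t=x(u_t),\qquad w_t=w(u_t),\qquad\delta_t=\tfrac\eta2(u_t-u_{t-1})^\sigma.$$

Then $\delta_t$ decreases to zero and $\sum_t\delta_t^{p_0}=\infty$. Set all signs released by time $u_1$ equal to $+1$, so that $x_0$ is deterministic.

**Lipschitz maps.** Let $\mathcal B$ be a closed ball about the origin containing all values of $x$ and $w/r'$. The sequence $(u_t)$ is increasing and concave, so for $s,t\ge1$,

$$|w_t-w_s|/r'\le|u_t-u_s|^\sigma\le\min\big(|x_t-x_s|,\ |x_{t-1}-x_{s-1}|\big).$$

Theorem A.3, followed by projection onto $\mathcal B$, gives for each $\xi$ two $1$-Lipschitz maps $U,V:\mathcal B\to\mathcal B$ with

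$$U(x_t)=V(x_{t-1})=w_t/r'\qquad(t\ge1).$$

By the Arzelà–Ascoli theorem, the admissible triples $(\xi,U,V)$ form a compact metric space. By Theorem A.4, we may choose $U$ and $V$ as Borel functions of $\xi$.

Next, define the bumps

$$\beta_t(z)=\big(1-\eta|z-x_{t-1}|/\delta_t\big)_+.$$

For $s<t$, we have $|x_{s-1}-x_{t-1}|\ge2\delta_s/\eta$. So the supports have disjoint interiors, and $\beta_t(x_{s-1})=\mathbf 1_{s=t}$ for all $s,t\ge1$. If $|k_t|\le\delta_t$ for all $t$, the series $\sum_tk_t\beta_t$ converges uniformly and is $\eta$-Lipschitz.

**Types.** For each $t$, take a copy $(s_{i,t},a_{i,t},b_{i,t})_i$ of the amplifier with $\delta=\delta_t$. Let these copies be independent of one another and of $\xi$. Player $i$'s type is the sequence $(s_{i,t})_{t\ge1}$. Player 1's type also contains $(\xi,U,V)$. All type spaces are compact and metrizable.

Let $c_t(\xi)\in[0,1]$ encode the signs released during $(u_t,u_{t+1}]$ as ternary digits $0$ and $2$. This encoding is continuous and determines those signs.

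**Decisions and losses.** Call players 2 and 3 *drivers* in case 1. In case 2, player 2 is the only driver. The distribution $\mathcal D_i(X)$ is the point mass at $z$, the average of the drivers' vector coordinates in $X$. Each player's loss is half the squared distance from her coordinates to the following targets.

| Owner | Coordinate | Target |
|---|---|---|
| each player $i$ | $a_i\in[-C,C]$ | $(Aa)_i+\sum_tb_{i,t}\beta_t(z)$ |
| player 1 | a message in $[0,1]$ | $\sum_t\delta_tc_t(\xi)\beta_t(z)$ |
| each driver | $v\in\mathcal B$ | $\rho\,U(v')+\varepsilon'V(z)$ |

Here $C$ is the amplifier's constant and $v'$ is the other driver's vector. In case 2, the term $\rho U(v')$ is absent.

The losses are continuous, and no target depends on its owner's current decision. With $k$ drivers, $z$ is a $k^{-1/2}$-Lipschitz function of $X$. Hence

$$\sum_i\varepsilon_i^2\le\varepsilon'^2+(n+1)\eta^2\le\varepsilon^2.$$

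In case 1, the coupling is at most $\max(\|A\|,\rho)=\rho$. In case 2, $F$ is affine in $Y$, and its linear part is the identity plus a skew-symmetric matrix. It is therefore $1$-strongly monotone. These bounds persist when each player averages her target under any belief. In both cases, (1) has a unique solution and Proposition 3.3 applies, using (2) in case 2.

**The play.** Start the drivers at $x_0$ and all other coordinates at zero. We show by induction that in round $t$:

- the drivers play $x_t$;
- the message is $\delta_tc_t(\xi)$;
- the amplifier coordinates are $a_t=(a_{i,t})_i$.

Suppose this holds before round $t$. Then $z=x_{t-1}$. The public history is generated by $a_1,\dots,a_{t-1}$ and the signs released by time $u_t$. We check (1) at the proposed profile.

The message target is $\delta_tc_t(\xi)$, which player 1 knows.

Each driver's target is $(\rho+\varepsilon')w_t/r'=w_t$. Her information is independent of the unreleased signs, so her conditional expectation of this target is $x_t$.

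Player $i$'s amplifier target is $(Aa_t)_i+b_{i,t}$. Apart from $s_{i,t}$, her information is a function of $\xi$ and the other copies, and is therefore independent of copy $t$. By (3), her conditional expectation is $a_{i,t}$.

The proposed profile thus solves (1), and uniqueness completes the induction.

**Divergence.** The vectors $a_t$ are independent and centered, hence orthogonal. Their $L^2$ limit, which is the amplifier part of $X^{PS}$, must be zero. On the other hand,

$$\sum_t\mathbb P(|a_t|\ge1)\ge C^{-1}\sum_t\delta_t^{p_0}=\infty.$$

By Theorem A.2, almost surely $|X_t-X^{PS}|\ge1$ for infinitely many $t$. ∎

## H PROOFS OF COROLLARY 3.11 AND PROPOSITION 4.1

The classes $\mathcal C_n(\rho,\varepsilon)$ increase in both parameters. It therefore suffices to evaluate $R$ and apply Theorems 3.6 and 3.10.

*Corollary 3.11.* For fixed $\varepsilon>0$ and $\rho=c\,n^{-\arcsin(\varepsilon)/\pi}$, we have $R=c\,n^{O(\rho)}\to c$ and $R\ge c$. Taking $c<(1-\varepsilon)/3$ gives the lower bound, and taking $c=5$ gives the upper bound.

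For $\varepsilon=0$ and $\rho=c\log\log n/\log n$, we have $R=(\log n)^{c/\pi-1+o(1)}$. This tends to zero when $c<\pi$. ∎

*Proposition 4.1.* Regularizing the losses and dividing them by $1+\gamma$ replaces $T$ by $T/(1+\gamma)$. This operation maps $\mathcal C_n(\rho,\varepsilon)$ bijectively onto $\mathcal C_n\big(\frac\rho{1+\gamma},\frac\varepsilon{1+\gamma}\big)$.

For $1+\gamma=cr\log n/(\pi\log\log n)$, the new class has $R=(\log n)^{1/c-1+o(1)}$. This tends to zero if $c>1$ and to infinity if $c<1$. ∎

## I PROOF OF THEOREM 4.2

Algorithm 1 is the recursion $X_t=\Phi_t(X_{t-1},X_{t-1})$. Let $X^{PS}$ be the fixed point of $X\mapsto\Phi_\infty(X,X)$. Lemma 3.2 and Theorem A.1 give

$$\|X_t-X^{PS}\|_2\le r\|X_{t-1}-X^{PS}\|_2+o(1).$$

So $X_t\to X^{PS}$ in $L^2$, and $X^{PS}$ is $\mathcal F_\infty$-measurable.

Let $e_t$ be the supremum of $|\Phi_t(x,x)-\Phi_\infty(x,x)|$ over a countable dense subset of $\mathcal X$. These functions of $x$ are uniformly Lipschitz, and they tend to zero pointwise almost surely by Theorem A.1. Since $\mathcal X$ is compact, $e_t\to0$ almost surely.

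The profile $X_{t-1}$ is $\mathcal F_t$-measurable. Approximating it by simple functions gives

$$|(\Phi_t-\Phi_\infty)(X_{t-1},X_{t-1})|\le e_t.$$

Now apply Lemma 3.2 conditionally on $\mathcal F_\infty$. Since $X_t$, $X_{t-1}$ and $X^{PS}$ are all $\mathcal F_\infty$-measurable, the conditional inequality is a pathwise one:

$$|X_t-X^{PS}|\le r|X_{t-1}-X^{PS}|+\mathbb E[e_t^2\mid\mathcal F_\infty]^{1/2}.$$

The last term tends to zero almost surely by conditional dominated convergence. As $r<1$, the theorem follows. ∎

## J LIMITATIONS AND OPEN QUESTIONS

The range $(1-\varepsilon)/3\le R<5$ is not decided in general. At $\varepsilon=0$, we prove only the sufficient condition.

The counterexamples are designed for the purpose. They use interdependent losses, infinite type spaces and exactly observed decisions, and their dimension is finite but depends on the parameters. We do not claim that the standard Cournot or Bertrand models diverge.

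All results concern population gradients. We do not know how the threshold changes under a fixed bound on the dimension, or when decisions are observed with noise.
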